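# Incentivized Exploration of Seasonal Bandits When Ratings Never Forget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study incentivized exploration in non-stationary multi-armed bandits when agents compare arms by their lifetime average ratings, are paid the rating gap, and inflate their feedback when paid. For seasonal environments we determine the largest average reward that sublinear compensation can buy. It equals the highest rating that all arms in use can hold simultaneously. This value is always at least half of the dynamic optimum, and one half cannot be improved. One algorithm attains it, without knowing the seasons or their order, in both abruptly and continuously changing environments. No policy with total compensation $C$ over $T$ rounds exceeds it by more than $O(\sqrt{C/T})$ per round, up to vanishing terms.

## I. Introduction

In incentivized exploration, a principal faces a multi-armed bandit (MAB) problem, but the arms are pulled by myopic agents. Each agent prefers the arm with the highest average rating, and accepts another arm if paid the difference [2]. Paid agents may then report inflated rewards [3]. In stationary environments, logarithmic compensation suffices for logarithmic regret.

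Chakraborty and Chen [1] extend this framework to changing rewards, with the example of a snow boot whose value depends on the season. They define the agent's choice and payment through the average of all past feedback. Their compensation bounds, however, use discounted, windowed or restarted averages, so the agents are taken to forget in step with the principal. A shopper who reads a lifetime star rating does not do this.

The difference matters. Suppose that boots are worth $1$ in winter and $0$ in summer, and that sandals are worth $0$ in winter and $2/3$ in summer. Selling each product in its season earns $5/6$ per round. But the ratings then settle at $1$ and $2/3$, and every summer customer must be paid, year after year. Selling only boots earns $1/2$.

There is a third option, which is to sell boots all winter and for half of the summer. Both ratings then settle at $2/3$, so the payments vanish and the reward is $2/3$. By choosing when an arm is pulled, the principal chooses its rating. This leads to our question: *if ratings never forget, how much reward can sublinear compensation buy in a seasonal environment?*

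**Contributions.** We call $M^*$ the *sustainable rating*. It is the largest $m$ such that a year can be shared among the arms with every arm in use averaging at least $m$. We show that $M^*$ is the exact answer.

- If OPT is the average reward of the dynamic optimum, then $M^*\ge 1-\sqrt{1-\mathrm{OPT}}\ge \mathrm{OPT}/2$, and this is tight (Theorem 1).
- No policy earns more than $M^*$ per round with sublinear compensation, even if it knows the environment and exploits the inflated feedback (Theorem 2).
- One algorithm earns $M^*$ from drifted bandit feedback, without knowing $M^*$ (Theorems 3–5). Table I gives its rates. For two arms and abrupt changes they are optimal up to logarithms (Theorem 6).

*Table I. Bounds on both the compensation and the shortfall from $M^*T$. There are $K$ arms, years have length $L\le T/K$, and the drift constant is fixed.*

| Environment | Theorems | Bound |
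|---|---|---|
| Abruptly changing | 3, 4 | $\tilde O(\sqrt{K\beta_TT}+\sqrt{KLT})$ |
| Continuously changing | 3, 5 | $\tilde O((KV_T)^{1/3}T^{2/3}+\sqrt{KLT})$ |

**Related Work.** Payments for exploration were studied in [4], and the model with empirical averages comes from [2], [3]. Those papers treat stationary rewards, for which $M^*=\mathrm{OPT}$. Bandits without incentives have been studied under breakpoints [5], [7], variation budgets [6] and periodic means [8]. Approximate incentive compatibility under slow change is obtained in [9], for agents who reason from beliefs and are not paid. We know of no earlier characterization of what is attainable under lifetime ratings and changing rewards.

The idea that selective use can equalize average payoffs is due to Jehiel and Samet [10]. The third option above is a valuation equilibrium in their sense. Jehiel and Satpathy [11] study learning dynamics for such equilibria, and show how a platform can use favorable feedback to sustain sales of inferior products. We study a principal who pays, learns, and maximizes reward.

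Several of our tools are borrowed:

- Theorem 1 uses a threshold argument in the style of Samuel-Cahn [12]. Its curve is the one that Hill found for prophet inequalities [13].
- The quadratic potential follows Blackwell [14] and Lyapunov scheduling [15].
- The bandit subroutine combines Exp3.S and Exp3.P [7]. Huang, Golubchik and Huang [16] already couple Exp3.S with queue weights and weight-proportional exploration. Their queues are assumed to have slack. Our target is unknown and has no slack, and exceeding it on one arm raises the price of the others.

Section II sets up the model, Section III states the results, and Section IV gives exact examples. All theorems are proved in the Appendix.

## II. Preliminaries

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and $\|\cdot\|$ is the Euclidean norm.

### A. Non-stationary MAB Problem

There are $K\ge2$ arms and $T\ge 3$ rounds. Put $\Lambda=2\log T$. The reward vectors $X_t\in[0,1]^K$ are independent, and their means $\mu_t$ are fixed in advance. Let $a_t$ be the arm pulled in round $t$, and define
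$$\mu_t^*=\max_a\mu_t(a),\qquad \mathrm{OPT}=\frac1T\sum_t\mu_t^*,\qquad W_T=\sum_t\mu_t(a_t).$$
The dynamic regret is $T\cdot\mathrm{OPT}-W_T$.

The horizon consists of $J$ consecutive *years* $I_1,\dots,I_J$, each of length $L\ge K$. We impose the two usual models of change year by year.

*a) Abruptly changing environment.* Each year splits into at most $n$ intervals on which $\mu_t$ is constant. We put $\beta_T=nJ$.

*b) Continuously changing environment.* Within each year, $\sum_t\|\mu_{t+1}-\mu_t\|_\infty\le v$. We put $V_T=vJ$.

An environment is *seasonal* if all years have the same multiset of mean vectors. Their order may change arbitrarily from year to year.

### B. Incentivized Exploration with Lifetime Ratings

Let $N_t(a)$ be the number of pulls of arm $a$ before round $t$, and let $S_t(a)$ be the sum of the corresponding reports. The *rating* of $a$ is $\bar X_t(a)=S_t(a)/N_t(a)$.

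Rounds $1,\dots,K$ pull each arm once, without payment. In every later round the principal chooses $a_t$ and pays
$$\chi_t=H_t-\bar X_t(a_t),\qquad\text{where } H_t=\max_a\bar X_t(a).$$
The principal observes only the report $r_t=X_t(a_t)+f_t(\chi_t)$. The total compensation is $C_T=\sum_t\chi_t$.

**Assumption 1.** The unknown drift functions satisfy $0\le f_t(x)\le lx$. They may depend on the past.

This is implied by the monotone Lipschitz assumption of [1], [3].

### C. The Sustainable Rating

An *allocation* of a set $I$ of rounds assigns to each $t\in I$ a probability vector $x_t$ on the arms.

**Definition 1.** $M(I)$ is the largest $m$ for which some allocation satisfies
$$\sum_{t\in I}x_t(a)\,(\mu_t(a)-m)\ge0\qquad\text{for every arm }a.\tag{1}$$
We put $M^*=\min_jM(I_j)$. The *shortfall* of a policy is $Q_T=(M^*T-W_T)^+$.

In a seasonal environment, all the values $M(I_j)$ are equal.

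## III. Incentivized Exploration under Lifetime Ratings

### A. What Sublinear Compensation Can Buy

**Theorem 1 (Prophet inequality).** In a seasonal environment,
$$\frac{\mathrm{OPT}}2\le1-\sqrt{1-\mathrm{OPT}}\le M^*\le \mathrm{OPT}.$$
Moreover, $M^*$ is at least the average reward of the best fixed arm.

**Theorem 2 (Converse).** In a seasonal environment, every policy satisfies
$$\mathbb E[W_T]\le M^*T+3\sqrt{(1+3l)\,T\,\mathbb E[C_T]}+4(K\Lambda)^{1/3}T^{2/3}+L+1 .$$
This includes policies that know all the means.

Theorem 2 does not assume that the ratings converge. It therefore also rules out gains from building up ratings in some years and spending them in others.

### B. The Algorithm and Its Compensation

The algorithm aims at a common rating $\theta$, and measures how far each arm has fallen into debt relative to $\theta$. Part of each debt is tolerated, and the rest becomes a weight.

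If all weights are positive, a bandit algorithm maximizes the weighted repayment. This sends bad rounds to the arms with small weights. If some weights are zero, only those arms are used, which wears down any rating above $\theta$ at no cost. The level $\theta$ is chosen optimistically, as the highest level whose debts fit within a growing credit line.

The inputs are $T$, $L$, $l$ and an integer $n$ with $4Kn\Lambda\le L$. (If this inequality fails, the bounds below exceed $T$, and never paying satisfies them.) Set
$$\eta=\sqrt{n\Lambda/L},\qquad \rho=15\sqrt{n\Lambda L},\qquad D_0(a)=(1+l)L,$$
$$\Gamma_j=(j-1)\rho+\sqrt{\|D_0\|^2+4(j-1)L^2}.$$

Let $N$ and $S$ be the vectors of counts and sums after $j-1$ years. For $\theta\in[0,1]$, define the *debt*, the *allowance* and the *weight* coordinatewise by
$$d_j^\theta=\theta N-S,\qquad D_j^\theta=\max\{D_{j-1},\,d_j^\theta/2\},\qquad \lambda_j^\theta=(d_j^\theta-D_j^\theta)^+ .$$
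The potential is $\Phi_j(\theta)=\|D_j^\theta\|^2+\|\lambda_j^\theta\|^2$.

> **Algorithm 1: Rating equalization.** For each year $j=1,\dots,J$:
>
> 1. Let $\theta_j=\max\{\theta\in[0,1]:\Phi_j(\theta)\le\Gamma_j^2\}$. Let $d_j,D_j,\lambda_j$ be the debt, allowance and weight at $\theta_j$.
> 2. *Greedy year.* If some weight is zero, pull in every round the highest-rated arm among those of weight zero. (Year 1 begins with the $K$ initial pulls.)
> 3. *Weighted year.* Otherwise, run Algorithm 2 with $\theta=\theta_j$ and $w=\lambda_j/\|\lambda_j\|$.

> **Algorithm 2: One weighted year.** Let $\gamma=2\eta\|w\|_1$, which is at most $1$. Start from the uniform distribution $q_t$. In each round:
>
> 1. Draw $a_t$ from $p_t=(1-\gamma)q_t+2\eta w$, pay $\chi_t$, and observe $r_t$.
> 2. Set $g_t=w(a_t)(\min\{r_t,1\}-\theta)$ and $\tilde g_t(a)=\big(g_t\mathbf 1\{a=a_t\}+\eta w(a)^2\big)/p_t(a)$.
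> 3. Set $q_{t+1}(a)=(1-\frac1L)\,q_t(a)e^{\eta\tilde g_t(a)}/Z_t+\frac1{KL}$, where $Z_t=\sum_bq_t(b)e^{\eta\tilde g_t(b)}$.

The level $\theta_j$ exists because $\Phi_j$ is continuous and, by induction, $\Phi_j(0)=\|D_{j-1}\|^2\le\Gamma_j^2$.

Our bounds are stated in terms of
$$B=15\sqrt{KnJT\Lambda}+2\sqrt{KLT}+(1+l)KL,$$
which satisfies $B\ge\sqrt K\,\Gamma_{J+1}$.

**Theorem 3 (Algorithm 1 Compensation).** In every environment and on every sample path, $C_T\le3(1+\log T)B$.

### C. The Abruptly Changing Environment

**Theorem 4 (Algorithm 1 Shortfall, abrupt changes).** If each year has at most $n$ stationary intervals, then
$$\mathbb E[Q_T]\le3(1+l+l\log T)\,B .$$

This theorem does not require the environment to be seasonal. When it is seasonal, Theorems 1–4 answer our question.

**Corollary 1.** Fix $K$, $l$, and a finite list of mean vectors with their shares of the year. Let each year present these vectors in any order, in at most $n$ intervals. Suppose that $n/L$ and $L/T$ are $O(T^{-c})$ for some $c>0$. Then:

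1. The largest limiting average reward among policies with $\mathbb E[C_T]=o(T)$ is exactly $M^*$, and $M^*\ge\mathrm{OPT}/2$.
2. Dynamic regret and compensation can both be sublinear if and only if $M^*=\mathrm{OPT}$.

### D. The Continuously Changing Environment

**Theorem 5 (Algorithm 1 Shortfall, continuous changes).** If each year has variation at most $v$, then
$$\mathbb E[Q_T]\le3(1+l+l\log T)\,B+Tv/n .$$
For $v\ge\sqrt{K\Lambda/L}$, the choice $n=\lceil(v^2L/(K\Lambda))^{1/3}\rceil$ gives the second row of Table I.

### E. Lower Bounds on the Rates

**Theorem 6.** There is an absolute constant $c>0$ such that the following hold for every policy, even without drift.

(a) If $L/n$ is an integer and $L/n\ge K$, then some environment with at most $n$ intervals per year has $\mathbb E[Q_T]\ge c\sqrt{K\beta_TT}$.

(b) If $K=2$, $L$ is divisible by $3$, and $J\ge35^2$ is even, then some environment with three intervals per year has $\mathbb E[Q_T+C_T]\ge c\sqrt{LT}$.

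**Remark 1.** For two arms, Theorems 3 and 4 are therefore optimal up to logarithms over the class that they cover. The environments in Theorem 6 need not be seasonal, so faster rates on that subclass remain possible. We also do not show that the factor $\sqrt K$ in $\sqrt{KLT}$ is necessary.

## IV. Exact Examples

The rewards in this section are deterministic, and there is no drift.

### A. Tightness of Theorems 1 and 2

Let arm 1 pay $1$ in the first $pL\ge2$ rounds of each year and $0$ afterwards. Let arm 2 always pay $p$.

For $m>p$, condition (1) excludes arm 2, and arm 1 alone averages $p$. Hence $M^*=p$, while $\mathrm{OPT}=2p-p^2$. Thus $M^*=1-\sqrt{1-\mathrm{OPT}}$, and $M^*/\mathrm{OPT}\to1/2$ as $p\to0$.

Now pull the best arm in every round after the initial pulls. This gives $C_T=(1-p)^2T$ and
$$W_T\ge M^*T+p\sqrt{TC_T}-1 .$$
Taking $p$ close to $1$ shows that the square root in Theorem 2 cannot be improved.

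### B. When Lifetime Ratings Cost Nothing

If $\mu_t^*$ is constant, then assigning each round to its best arm gives $M^*=\mathrm{OPT}$. The abruptly changing experiments of [1], in which two arms exchange their means, are of this kind.

If $K$ arms take equal turns paying $1$ while the others pay $0$, then $M^*=1$. This is $K$ times the reward of the best fixed arm.

### C. Without Recurring Seasons

If the seasons do not recur, no fraction of the optimum that is independent of $K$ can be guaranteed.

**Proposition 1.** For every $K$ and every $t_0\ge K$, there is an environment with $T=2^Kt_0$ rounds and $K$ breakpoints in which $T\cdot\mathrm{OPT}=(1+K/8)t_0$, while every policy has $W_T\le2t_0+1+C_T$.

## V. Conclusion

Under lifetime ratings and recurring seasons, a principal with sublinear compensation can earn the sustainable rating and no more. This can be much more than any fixed arm earns, and it is never less than half of the dynamic optimum.

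Our algorithm needs the year length, a bound on the change within each year, and a bound on the drift. We leave open whether these inputs can be removed, and what the exact trade-off is for budgets linear in $T$.

## VI. Appendix

### A. Material for Theorem 1

We first show that a surplus on some rounds can absorb any other rounds.

**Lemma 1.** Let $m\ge0$. Let $G_1,\dots,G_K$ be disjoint subsets of $I$ that leave $u$ rounds uncovered. Suppose that $s_a=\sum_{t\in G_a}(\mu_t(a)-m)\ge0$ for all $a$, and that $\sum_as_a\ge mu$. Then $M(I)\ge m$.

*Proof.* Assign the rounds of $G_a$ to arm $a$. If $\sum_as_a=0$, then $m=0$ or $u=0$, and the claim is immediate. Otherwise put $x_t(a)=s_a/\sum_bs_b$ on the uncovered rounds. The left side of (1) is then at least $s_a-mu\,s_a/\sum_bs_b\ge0$. ∎

*Proof of Theorem 1.* Summing (1) over the arms gives $M^*\le\mathrm{OPT}$. Assigning all rounds to one arm gives the claim about fixed arms.

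Let $m=1-\sqrt{1-\mathrm{OPT}}$, so that $\mathrm{OPT}=2m-m^2\le2m$. Within one year, let $p$ be the fraction of rounds with $\mu_t^*\ge m$, and let $s$ be the average of $(\mu_t^*-m)^+$. Then
$$m(1-m)=\mathrm{OPT}-m\le s\le p(1-m).$$
If $m<1$, this gives $p\ge m$. If $m=1$, then $p=1$. In both cases $s\ge m(1-p)$.

Assign each round with $\mu_t^*\ge m$ to a best arm. Lemma 1 gives $M^*\ge m$. ∎

### B. Material for Theorem 2

For a level $\theta$, count the rounds whose payment crosses that level:
$$c(\theta)=\#\{t>K:\ \bar X_t(a_t)<\theta\le H_t\}.$$
Then $\int c(\theta)\,d\theta=C_T$. The next lemma extracts an almost feasible allocation from any level that is rarely crossed.

**Lemma 2.** Fix a sample path and a level $\theta$, and put $Y_t(a)=S_t(a)-\theta N_t(a)$. There are a round $\sigma$ and sets $G_a\subseteq[\sigma,T]$, each a possibly empty run of consecutive pulls of $a$, such that:

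1. $\sum_{t\in G_a}(r_t-\theta)\ge Y_{T+1}(a)^+$ for every $a$.
2. At most $K+c(\theta)$ rounds of $[\sigma,T]$ lie in no $G_a$.

*Proof.* Let $\sigma$ be the last round in $(K,T]$ with $H_\sigma<\theta$, and let $\sigma=1$ if there is none. In both cases $Y_\sigma(a)\le0$ for all $a$.

Let $\tau_a$ be the last $t\in[\sigma,T+1]$ with $Y_t(a)\ge Y_\sigma(a)$, and put $G_a=\{t\in[\sigma,\tau_a):a_t=a\}$.

The sum in the first claim equals $Y_{\tau_a}(a)-Y_\sigma(a)\ge0$. If $Y_{T+1}(a)>0$, then $\tau_a=T+1$, so the sum is also at least $Y_{T+1}(a)$.

An uncovered round $t\ge\sigma$ has $t\ge\tau_{a_t}$, and equality holds for at most $K$ rounds. If $t>\tau_{a_t}$, then $Y_t(a_t)<0$. The arm has therefore been pulled before, so $t>K$ and $\bar X_t(a_t)<\theta$. Since $t>\sigma$, we also have $H_t\ge\theta$. Thus $t$ is counted by $c(\theta)$. ∎

*Proof of Theorem 2.* The errors $X_t(a)-\mu_t(a)$ at successive pulls of $a$, continued by zeros, form a martingale difference sequence. Apply the Azuma–Hoeffding inequality and a union bound over at most $KT^2$ runs. With probability at least $1-1/T$, every run $G$ of consecutive pulls of every arm $a$ satisfies
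$$\sum_{t\in G}(X_t(a)-\mu_t(a))\le\sqrt{\Lambda|G|}.$$
We work on this event.

Fix a deterministic $\delta\in(0,1]$. Since $\int c=C_T$, some $\theta\in(M^*+\delta,M^*+2\delta]$ has $c(\theta)\le C_T/\delta$. Apply Lemma 2 at this level.

Put $m=\theta-\delta>M^*$ and $s_a=\sum_{t\in G_a}(\mu_t(a)-m)$. Let $C(a)$ be the total paid for arm $a$. Assumption 1 and the inequality $\sqrt{\Lambda|G_a|}\le\delta|G_a|/2+\Lambda/(2\delta)$ give
$$s_a\ge Y_{T+1}(a)^++\frac{\delta|G_a|}2-lC(a)-\frac\Lambda{2\delta}.\tag{2}$$

Discard every $G_a$ with $s_a<0$. By (2), such a set has at most $2lC(a)/\delta+\Lambda/\delta^2$ elements. Let $U$ be the union of the years that meet $[\sigma,T]$. The number $u$ of rounds of $U$ that are now uncovered satisfies
$$u\le L+K+(1+2l)C_T/\delta+K\Lambda/\delta^2 .$$

The environment is seasonal, so an allocation of $U$ can be averaged over matching rounds to give an allocation of one year. Hence $M(U)\le M^*<m$. If $m\le1$, Lemma 1 forces $\sum_as_a^+\le u$. If $m>1$, the same inequality holds because all $s_a\le0$.

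On the other hand, summing (2) gives
$$\sum_as_a^+\ge\sum_tr_t-\theta T-lC_T-\frac{K\Lambda}{2\delta}.$$
Combine these bounds, using $X_t(a_t)\le r_t$, $\delta\le1$ and $\Lambda\ge2$. The failure event contributes at most $1$ to the expected reward, so
$$\mathbb E[W_T]\le M^*T+2\delta T+\frac{(1+3l)\,\mathbb E[C_T]}\delta+\frac{2K\Lambda}{\delta^2}+L+1 .$$
This also holds trivially for $\delta>1$. The theorem follows by taking
$$\delta=\max\Big\{\sqrt{(1+3l)\mathbb E[C_T]/(2T)},\ (K\Lambda/T)^{1/3}\Big\}.\qquad∎$$

### C. Material for Theorem 3

**Lemma 3.** In every round $t>K$ of year $j$, we have $\chi_t\le(\theta_j-\bar X_t(a_t))^+$.

*Proof.* An arm of positive weight starts the year with debt $d_j(a)>D_j(a)\ge(1+l)L$. Its rating is therefore below $\theta_j$.

In a greedy year, such arms are not pulled, and $a_t$ has the highest rating among the others. Hence $H_t\le\max\{\theta_j,\bar X_t(a_t)\}$.

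In a weighted year, all arms have positive weight. As long as all debts $\theta_jN_t(a)-S_t(a)$ are positive, we have $H_t\le\theta_j\le1$, and so $r_t\le1+l$. One round then lowers a debt by at most $1+l$. By induction, all debts stay positive throughout the year, and $H_t\le\theta_j$. ∎

*Proof of Theorem 3.* A debt rises by at most $1$ per round, and allowances never decrease. So throughout year $j$,
$$\theta_jN_t(a)-S_t(a)\le d_j(a)+L\le2D_j(a)+L\le3D_J(a).$$
Lemma 3 gives $\chi_t\le3D_J(a_t)/N_t(a_t)$. Summing over the pulls of each arm yields
$$C_T\le3(1+\log T)\|D_J\|_1 .$$
Finally, $\|D_J\|_1\le\sqrt K\,\Gamma_J\le B$. ∎

### D. Material for Theorems 4 and 5

We first analyze one weighted year. The drift is nonnegative, so it can only raise the gain of a comparator. For this reason the next bound does not involve $l$.

**Lemma 4.** Condition on the history before a weighted year. Let $(b_t)$ be a fixed sequence of arms that is constant on each of at most $n$ intervals of that year. Put $A=\sum_tw(b_t)(\mu_t(b_t)-\theta)$. With probability at least $1-2/T^2$,
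$$\sum_tg_t\ge\min\{A,0\}-\rho .$$

*Proof.* We have $p_t\ge2\eta w$, $|g_t|\le w(a_t)\le1$ and $\eta\le1/2$. Hence $\eta|g_t|/p_t(a_t)\le1/2$ and $|\eta\tilde g_t(a)|\le1$. We use $e^x\le1+x+x^2$ for $x\le1$, and write $\mathbb E_t$ for expectation given the past.

*Concentration.* Since $\min\{r_t,1\}\ge X_t(a_t)$, the variable $g_t\mathbf 1\{a_t=b\}/p_t(b)$ has conditional mean at least $w(b)(\mu_t(b)-\theta)$. Its conditional second moment is at most $w(b)^2/p_t(b)$. Therefore
$$\mathbb E_t\,e^{-\eta\tilde g_t(b)}\le e^{-\eta w(b)(\mu_t(b)-\theta)} .$$

Next let $U_t=w(a_t)^2/p_t(a_t)$. Then $\mathbb E_tU_t=1$ and $0\le\eta U_t\le1/2$, so $\mathbb E_te^{\eta U_t}\le e^{2\eta}$.

Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2e^{-\Lambda}=1-2/T^2$,
$$A\le\sum_t\tilde g_t(b_t)+\frac\Lambda\eta\qquad\text{and}\qquad\eta\sum_tU_t\le2\eta L+\Lambda.\tag{3}$$

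*Exponential weights.* Consider an interval on which $b_t=b$. The probability $q_t(b)$ is at least $1/(KL)$ at its start and at most $1$ after its end. In each round it is multiplied by at least $(1-1/L)e^{\eta\tilde g_t(b)}/Z_t$.

Take logarithms and sum over the intervals. Since $\log(KL)\le\Lambda$ and $-L\log(1-1/L)\le2$,
$$\sum_t\tilde g_t(b_t)\le\frac{n\Lambda+2}\eta+\sum_t\big(\langle q_t,\tilde g_t\rangle+\eta\langle q_t,\tilde g_t^2\rangle\big).\tag{4}$$

The identity $(1-\gamma)q_t=p_t-2\eta w$ gives
$$(1-\gamma)\langle q_t,\tilde g_t\rangle=g_t+\eta-2\eta\langle w,\tilde g_t\rangle\le g_t+\eta+2\eta U_t,$$
$$(1-\gamma)\langle q_t,\tilde g_t^2\rangle\le2U_t+2\eta^2\sum_a\frac{w(a)^4}{p_t(a)}\le2U_t+1 .$$

Combine (3) and (4), multiply by $1-\gamma$, and insert these two bounds:
$$(1-\gamma)A\le\sum_tg_t+\frac{3n\Lambda}\eta+10\eta L+4\Lambda\le\sum_tg_t+\rho .$$
The last step uses $4\Lambda\le4\eta\sqrt{n\Lambda L}\le2\sqrt{n\Lambda L}$. Finally, $(1-\gamma)A\ge\min\{A,0\}$. ∎

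The main step is that the optimistic level never falls below a sustainable one. The difficulty is that the weights are computed at $\theta_j$, which may itself be unsustainable.

**Lemma 5.** Let $m\in[0,1]$. Suppose that every year has vectors $\nu_t\le\mu_t$, constant on each of at most $n$ intervals, and an allocation satisfying
$$\sum_tx_t(a)(\nu_t(a)-m)\ge0\qquad\text{for all }a.$$
Then $\mathbb E(mT-W_T)^+\le3(1+l+l\log T)B$.

*Proof.* In each weighted year, apply Lemma 4 with $b_t$ the first maximizer of $w(a)(\nu_t(a)-\theta_j)$. All these applications succeed with probability at least $1-1/T$. On that event we prove by induction that
$$\Phi_j(m)\le\Gamma_j^2\qquad\text{for }j=1,\dots,J+1.\tag{5}$$

Equality holds for $j=1$. Assume (5) for some $j\le J$. Then $\delta=\theta_j-m\ge0$.

Let $N$ be the vector of counts at the start of year $j$, and put
$$y(a)=\sum_{t\in I_j:\,a_t=a}(\theta_j-\min\{r_t,1\}).$$
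Then $\|y\|_1\le L$, and coordinatewise
$$d_{j+1}^m-D_j\le\lambda_j+y-\delta N.\tag{6}$$

Replacing $D$ by $\max\{D,d/2\}$ never increases $D^2+((d-D)^+)^2$. Therefore
$$\Phi_{j+1}(m)\le\|D_j\|^2+\|(d_{j+1}^m-D_j)^+\|^2.\tag{7}$$

*Greedy year.* Only arms of weight zero are pulled, so $\langle\lambda_j,y\rangle=0$. By (6), the last term of (7) is at most $\|\lambda_j+y\|^2\le\|\lambda_j\|^2+L^2$.

*Weighted year.* Let $\kappa(a)=\sum_{t\in I_j}x_t(a)$. Every arm has positive weight, so
$$N(a)\ge d_j(a)>L\ge\kappa(a).$$
We may therefore replace $N$ by $\kappa$ in (6). The choice of $b_t$ and the hypothesis give
$$A\ge\sum_t\sum_ax_t(a)w(a)(\nu_t(a)-\theta_j)\ge-\delta\langle w,\kappa\rangle .$$
Since $\langle w,y\rangle=-\sum_tg_t$, Lemma 4 yields $\langle w,y-\delta\kappa\rangle\le\rho$. Also $\|y-\delta\kappa\|\le2L$. So the last term of (7) is at most
$$\|\lambda_j+y-\delta\kappa\|^2\le\|\lambda_j\|^2+2\rho\|\lambda_j\|+4L^2 .$$

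In both cases, the inequality $\|D_j\|^2+\|\lambda_j\|^2\le\Gamma_j^2$ gives
$$\Phi_{j+1}(m)\le\Gamma_j^2+2\rho\Gamma_j+4L^2\le\Gamma_{j+1}^2 .$$
This proves (5).

At $j=J+1$, we obtain
$$mT-\sum_tr_t=\sum_ad_{J+1}^m(a)\le2\|D^m_{J+1}\|_1\le2B .$$
Moreover, $\sum_tr_t\le\sum_tX_t(a_t)+lC_T$ and $\mathbb E|\sum_tX_t(a_t)-W_T|\le\sqrt T/2$. The failure event contributes at most $1$. By Theorem 3,
$$\mathbb E(mT-W_T)^+\le2B+3l(1+\log T)B+\sqrt T/2+1 .$$
The claim follows because $\sqrt T/2+1\le B$. ∎

*Proof of Theorem 4.* Apply Lemma 5 with $\nu_t=\mu_t$ and $m=M^*$. ∎

*Proof of Theorem 5.* Divide $[0,v]$ into $n$ equal parts. Group the rounds of a year by the part that contains the variation accumulated since the start of that year. This gives at most $n$ intervals, and on each of them every mean varies by at most $v/n$.

Let $\nu_t(a)$ be the minimum mean of arm $a$ on the interval containing $t$. Then $(\mu_t-v/n)^+\le\nu_t\le\mu_t$, so Lemma 5 applies with $m=(M^*-v/n)^+$. This proves the bound.

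For the stated choice of $n$, both $Tv/n$ and $\sqrt{KnJT\Lambda}$ are $O((K\Lambda V_T)^{1/3}T^{2/3})$. ∎

### E. Material for Theorem 6

*Proof of (a).* We use the lower bound construction of [7, Theorem 5.1 and Appendix A]. Let $h\ge K$ and $\epsilon=\frac14\sqrt{K/h}$. Let one uniformly chosen arm be Bernoulli$(\frac12+\epsilon)$, and let the others be Bernoulli$(\frac12)$. Then, over $h$ rounds, the expected reward of every policy is at most $h(\frac12+\epsilon)-c\sqrt{Kh}$.

Concatenate $nJ$ independent copies with $h=L/n$. The best mean is constant, so $M^*=\frac12+\epsilon$ in every realization. The expected shortfall, averaged over realizations, is at least $cnJ\sqrt{Kh}=c\sqrt{K\beta_TT}$. Some realization attains this bound. ∎

*Proof of (b).* We force the expected debts to take orthogonal steps, as in Spencer's balancing game [17].

*The years.* Let $L=3q$. For $u\in[0,\frac12]^2$ and a type $i\in\{1,2\}$, consider a year of three seasons of length $q$, with deterministic reward vectors
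$$(\tfrac12-u_1,\ \tfrac12-u_2),\qquad(\tfrac12+u_1\mathbf 1\{i=1\},\ 0),\qquad(0,\ \tfrac12+u_2\mathbf 1\{i=2\}).$$
Assigning these seasons to arms $i$, $1$ and $2$ shows that the year sustains the rating $\frac12$. For any sequence of such years, therefore, $Q_T\ge(T/2-W_T)^+$.

Let $z=N/2-S$ be the debt vector at the end of a year, and let $\bar z=\mathbb Ez$. Let $p$ be the expected fraction of the next year's first season that is spent on arm 1. It may depend on $u$, but it does not depend on $i$. The increment of $\bar z$ over that year is coordinatewise at least
$$e=\begin{cases}q(1-p)(-u_1,u_2)&\text{if }i=1,\\ qp\,(u_1,-u_2)&\text{if }i=2.\end{cases}$$

*The construction.* Put $h=q\sqrt J/70$, so that $h\ge q/2$. Let $y=\bar z+(48h,48h)$. As long as $\|\bar z\|<h$, choose
$$u=\frac{(y_2,y_1)}{2\|y\|},$$
and choose $i$ so that the factor $1-p$ or $p$ in $e$ is at least $\frac12$. These choices depend only on the law of the policy, so the environment is fixed in advance.

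We have $e\perp y$, $q/4\le\|e\|\le h$ and $y+e\ge0$. Hence $\|y\|^2$ grows by at least $q^2/16$ in each year. On the other hand, $\|\bar z\|<h$ implies
$$\|y\|^2-2(48h)^2<144h^2<Jq^2/32 .$$
So $\|\bar z\|\ge h$ after at most $J/2$ years. Stop at the first such year, and use $u=0$ in all later years.

From now on, $z$ denotes the debt vector at the stopping year, and $Z=z_1+z_2$. Let $z'$ be the previous value of $\bar z$ plus the last step $e$. Then $\mathbb Ez\ge z'$, $\|z'\|\le2h$ and $\|z'+(48h,48h)\|^2\ge2(48h)^2$. Expanding the square gives
$$\mathbb EZ\ge z_1'+z_2'\ge-h/24.\tag{8}$$

*The remaining years.* Every later pull pays $\frac12$ or $0$. Let $k$ be the number that pay $0$. Then $Z+k/2=T/2-W_T\le Q_T$, so
$$Z\le Q_T\qquad\text{and}\qquad k\le2Q_T+2Z^- .$$

We claim that $s=z_2^-$ satisfies $s\le Z^-+k+24C_T$. This is clear if $z_1<0$ or $s\le k$.

Otherwise, arm 1 keeps a rating of at most $\frac12$, and arm 2 keeps a rating of at least $\frac12+s/(2T)$. Arm 2 gains a surplus of at most $q/2$ per year, so $k<s\le T/12$. At least $T/6$ of the remaining rounds belong to second seasons, and arm 1 is pulled in all but at most $k$ of them. Hence $C_T\ge(T/12)\cdot s/(2T)=s/24$, which proves the claim.

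The same bound holds for $z_1^-$. Therefore
$$\|z\|_1=Z+2z_1^-+2z_2^-\le9Q_T+12Z^-+96C_T .$$
By (8), $\mathbb EZ^-=\mathbb EZ^+-\mathbb EZ\le\mathbb EQ_T+h/24$. Since $h\le\mathbb E\|z\|_1$, we conclude that
$$h/2\le21\,\mathbb EQ_T+96\,\mathbb EC_T .$$
Finally, $h=\sqrt{LT}/210$. ∎

### F. Proof for Proposition 1

Let all arms pay $1$ in the first $t_0$ rounds, and let $s_i$ be the number of pulls of arm $i$ in those rounds. For $i=1,\dots,K$, period $i$ consists of the rounds in $(2^{i-1}t_0,2^it_0]$. In that period arm $i$ pays $v_i=2^{-i-2}$, and the other arms pay $0$. The dynamic optimum earns $t_0+Kt_0/8$.

The highest rating is at least the average of all past rewards. So throughout period $i$ we have $H_t\ge2^{-i}=4v_i$. A pull of arm $i$ at a rating below $2v_i$ therefore costs more than it earns.

Consider the last pull of arm $i$ in period $i$ at a rating of at least $2v_i$, if there is one. Suppose that $k$ pulls of arm $i$ precede it in the period. Then $s_i+kv_i\ge2v_ik$, so $kv_i\le s_i$.

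The reward in period $i$ is thus at most $s_i+v_i$ plus the compensation paid in that period. Summing over the periods, and using $\sum_is_i=t_0$, gives $W_T\le2t_0+1+C_T$. ∎
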